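# FACETS FROM MINIMAL COVERS: A SHORT PROOF OF THE BALAS–ZEMEL THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas and Zemel described all facets obtained by lifting a minimal cover inequality of a full-dimensional 0–1 knapsack polytope with positive weights. Each lifted coefficient either has an explicit value or lies in an explicit interval of length 1, and the facets correspond to the vertices of an auxiliary polyhedron. We give a short, self-contained proof of the whole theorem. It consists of one exchange lemma and the observation that the auxiliary polyhedron is a copy of a face of the polar of the knapsack polytope.

We then recover two companion results: sequential lifting produces exactly the integer members of this family of facets, and the lower bounds themselves define a facet exactly when they coincide with the upper bounds.

## 1. Introduction and preliminaries

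Our subject is the main theorem of Balas and Zemel [2, Theorem 9], which characterizes the facets of the knapsack polytope associated with a minimal cover. The results below are theirs; the contribution of this paper is a simpler proof. We assume only two elementary facts about polyhedra. A point of a polyhedron in $R^n$ is a vertex if and only if $n$ linearly independent constraints are tight at it. The vertices of a face are the vertices of the polyhedron that lie in the face.

The rest of this section fixes notation and discusses earlier work. The theorem is proved in § 2. In § 3 we deduce the results of [2] on sequential lifting from a given cover and on uniqueness.

Let $N=\{1,\dots,n\}$, and let the weights satisfy $0<a_j\le a_0$ for $j\in N$. For $c\in R^n$ and $X\subseteq N$, put $c(X)=\sum_{j\in X}c_j$. We identify sets with their incidence vectors and write $X-j$ and $X+j$ for deletion and insertion of an element. Call $X$ *feasible* if

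$$a(X)\le a_0. \tag{1}$$

The *knapsack polytope* $P$ is the convex hull of the feasible sets. It has dimension $n$, since $\emptyset$ and all singletons are feasible. Thus a nonzero inequality is a *facet* of $P$ when it holds for all feasible sets and is tight for $n$ affinely independent ones.

Fix a *minimal cover* $S$, that is, an infeasible set whose proper subsets are all feasible. Let $s=|S|$, and note that $s\ge2$. The problem is to find all real $\alpha_j$ for which

$$\sum_{j\in S}x_j+\sum_{j\in N-S}\alpha_jx_j\le s-1 \tag{2}$$

is a facet of $P$.

List $S$ by nonincreasing weight, and let $S_h$ consist of its first $h$ elements. For $j\in N-S$ we have $0<a_j<a(S)$, so there is a unique integer $\pi_j\in\{0,\dots,s-1\}$ with

$$a(S_{\pi_j})\le a_j<a(S_{\pi_j+1}). \tag{3}$$

Put

$$X_j=(S-S_{\pi_j+1})+j .$$

Let $I$ be the set of $j\in N-S$ for which $X_j$ is feasible, and let $J$ be the rest of $N-S$. For a feasible set $M\subseteq N-S$, define

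$$z_M=\max\{|A| : A\subseteq S,\ A\cup M\text{ feasible}\},\qquad \beta'_M=s-1-z_M .$$

The auxiliary polyhedron is

$$T=\Big\{\delta\in R^J \;\Big|\; \delta(M)\le\beta'_M-\pi(M)\ \text{ for all feasible } M\subseteq J\Big\}.$$

If $J=\emptyset$, then $T$ is a single point. The objects $\pi_j$, $I$, $J$, $\beta'_M$ and $T$ are those of [2].

Facets from covers were studied by Balas [1], who introduced the numbers $\pi_j$, by Hammer, Johnson and Peled [5], and by Wolsey [11]. Sequential lifting is due to Padberg [8]. For later developments see the survey [6]; a recent application of the theorem is in [10].

The proof in [2] passes through Padberg's theorem, a closed formula for $\beta'_{\{j\}}$, a normal form for optimal solutions of auxiliary knapsack problems, bounds for sequential and then for arbitrary liftings, and a superadditivity theorem. It ends with a rank argument in each direction. The shortest route we know in the literature combines three separate pieces:

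- the bounds on the coefficients, as treated in [3, § 7.2] (see also [7, § II.2.2]);
- the general correspondence between lifted facets and vertices of a polyhedron, due to Zemel [12] and Peled [9];
- Lemma 1 of [2], which eliminates the indices in $I$.

Both of our ingredients have precedents there. The idea of trading $j$ for $\pi_j$ elements of the cover comes from [2, Lemma 1 and Theorem 7] and is also used in [3]. It is applied there to an optimal solution of an auxiliary problem, chosen so as to omit the heaviest elements of $S$. Polarity is classical (see Fulkerson [4]) and underlies the correspondence of [9], [12].

The simplification has two sources. First, the trade can be made in *every* feasible set, with *any* missing elements of $S$. It therefore needs no normal form, and the same lemma gives the lower bounds and eliminates $I$. Second, $T$ is a copy of a *face* of the polar, which replaces both rank arguments. Sequential lifting, superadditivity and the formula for $\beta'_{\{j\}}$ are not needed for the theorem.

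## 2. Facets associated with a minimal cover

We begin with the exchange.

**Lemma 1.** *If $X$ is feasible and $j\in X-S$, then $j$ can be replaced in $X$ by $\pi_j$ elements of $S-X$ so that the resulting set is feasible.*

*Proof.* Subtracting $a(S\cap X)$ from both sides of $a(S)>a(X)$ gives

$$a(S-X)>a(X-S)\ge a_j\ge a(S_{\pi_j}).$$

No set of at most $\pi_j$ elements of $S$ weighs more than $S_{\pi_j}$. Hence $S-X$ has more than $\pi_j$ elements, and any $\pi_j$ of them weigh at most $a_j$ in total. Q.E.D.

**Theorem 1** (Balas and Zemel [2]). *Let $0<a_j\le a_0$ for all $j\in N$, and let $S$ be a minimal cover. Then (2) is a facet of $P$ if and only if*

$$\alpha_j=\pi_j\quad(j\in I),\qquad \alpha_j=\pi_j+\delta_j\quad(j\in J)$$

*for some vertex $\delta$ of $T$. Every vertex of $T$ satisfies $0\le\delta_j\le1$ for all $j\in J$.*

*Proof.* Consider the polar of $P$, scaled by $s-1$:

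$$P^*=\{c\in R^n \mid c(X)\le s-1\ \text{ for all feasible } X\}.$$

Call a feasible set $X$ *tight* for $c$ if $c(X)=s-1$. Since $s-1\ne0$, tight sets are affinely independent exactly when they are linearly independent. So $cx\le s-1$ is a facet of $P$ if and only if $c$ is a vertex of $P^*$. We must therefore find the vertices of $P^*$ that equal 1 on $S$.

Let $F$ be the face of $P^*$ on which the feasible sets $S-i$ ($i\in S$) and $X_j$ ($j\in I$) are tight. The equations $c(S-i)=s-1$ force the $c_i$, $i\in S$, to be equal, and hence equal to 1. Whenever $c=1$ on $S$, we have

$$c(X_j)=s-1+c_j-\pi_j,\qquad j\in N-S. \tag{4}$$

Thus $F$ consists of the $c\in P^*$ with $c=1$ on $S$ and $c=\pi$ on $I$.

(a) *A vertex $c$ of $P^*$ with $c=1$ on $S$ lies in $F$ and satisfies $\pi_j\le c_j\le\pi_j+1$ for $j\in J$.*

Let $j\in N-S$. The tight sets span $R^n$, so one of them contains $j$. Lemma 1 turns it into a feasible set of value $s-1-c_j+\pi_j$. Hence $c_j\ge\pi_j$.

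If $j\in I$, then $X_j$ is feasible, and (4) gives $c_j\le\pi_j$.

If $j\in J$, then $X_j\neq\{j\}$, so $X_j$ contains some $i\in S$. The set $X_j-i$ arises from $S-i$ by replacing $S_{\pi_j+1}$ with $j$, which is lighter by (3). So $X_j-i$ is feasible, and (4) gives $c_j\le\pi_j+1$.

(b) *The map $c\mapsto\delta=(c_j-\pi_j)_{j\in J}$ is an affine bijection from $F$ onto $T$.*

Let $c\in R^n$ equal 1 on $S$ and $\pi$ on $I$. Applying Lemma 1 to an element of $X\cap I$ does not change $c(X)$. By repeating this, we see that $c\in P^*$ if and only if $c(X)\le s-1$ for all feasible $X\subseteq S\cup J$. Among such sets with $X\cap J=M$, the largest value of $c(X)$ is $z_M+\pi(M)+\delta(M)$. So $c\in P^*$ if and only if $\delta\in T$.

By (a), the vertices of $P^*$ that equal 1 on $S$ are exactly the vertices of $F$. By (b), these correspond to the vertices of $T$. The bounds $0\le\delta_j\le1$ now follow from (a). Q.E.D.

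*Remark 1.* In [2], the bounds $0\le\delta_j\le1$ are one of the conditions of Theorem 9, and Remark 5 there notes that the vertices of $T$ are nonnegative. Theorem 1 contains both statements.

*Example.* Take

$$5x_1+5x_2+4x_3+6x_4+3x_5+3x_6+3x_7\le11$$

and $S=\{1,2,3\}$. Then $\pi_4=1$, $\pi_5=\pi_6=\pi_7=0$, $I=\{4\}$ and $J=\{5,6,7\}$. For $M\subseteq J$ of size 1, 2, 3 we find $\beta'_M=1,1,2$ respectively. The constraint for $M=J$ is redundant, so $T$ is given by $\delta_j\le1$ and $\delta_i+\delta_j\le1$ for distinct $i,j\in J$. Its vertices are the three unit vectors and $(\frac12,\frac12,\frac12)$. The facets of the form (2) are therefore

$$x_1+x_2+x_3+x_4+x_j\le2,\qquad j=5,6,7,$$

and

$$x_1+x_2+x_3+x_4+\tfrac12(x_5+x_6+x_7)\le2 .$$

## 3. Sequential lifting and uniqueness

We keep the assumptions of Theorem 1. Given an ordering $j_1,\dots,j_p$ of $N-S$, Padberg's procedure [8] sets $\beta=1$ on $S$ and computes, for $k=1,\dots,p$,

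$$\beta_{j_k}=s-1-\max\big\{\beta(Y) : Y\subseteq S\cup\{j_1,\dots,j_{k-1}\},\ Y+j_k\text{ feasible}\big\}. \tag{5}$$

The inequality $\beta x\le s-1$ is said to be *sequentially lifted* from $S$. The first corollary is [2, Corollary 9.1]. Part (a) of its proof is the usual argument for Padberg's theorem.

**Corollary 1.1.** *The inequality (2) is sequentially lifted from $S$ if and only if it is a facet of $P$ with integer coefficients, that is, if and only if it corresponds to a 0–1 vertex of $T$.*

*Proof.* (a) Let $\beta$ be given by (5). It is integer by induction. A feasible subset of $S$ has at most $s-1$ elements. Any other feasible set is one of the sets $Y+j_k$ in (5), with $j_k$ its last element in the ordering. Hence $\beta\in P^*$.

The tight sets $S-i$ span $R^S$. For each $k$, a maximizer $Y$ in (5) gives a tight set $Y+j_k$ involving one new coordinate. So the tight sets span $R^n$, and $\beta$ is a vertex of $P^*$.

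(b) Let $c$ be an integer vertex of $P^*$ with $c=1$ on $S$. Order $N-S$ so that the indices with $c_j=\pi_j+1$ come first, and compute $\beta$ by (5). By (a) and Theorem 1, $\pi_j\le\beta_j\le\pi_j+1$ for $j\in N-S$.

Suppose $c_{j_k}=\pi_{j_k}+1$ and $\beta$ agrees with $c$ on $j_1,\dots,j_{k-1}$. Since $c\in P^*$, (5) gives $\beta_{j_k}\ge c_{j_k}$, and so equality holds. By induction, $\beta=c$ on the first group of indices. On the others, $\beta_j\ge\pi_j=c_j$.

Thus $\beta\ge c$ and $\beta\in P^*$, so every set tight for $c$ is tight for $\beta$. These sets span $R^n$, whence $\beta=c$. Q.E.D.

Next we obtain [2, Theorem 3].

**Corollary 1.2.** *For every ordering of $N-S$:*

(i) *$\beta_j=\pi_j$ for $j\in I$, and $\beta_j\in\{\pi_j,\pi_j+1\}$ for $j\in J$;*

(ii) *if the first index $j$ belongs to $J$, then $\beta_j=\pi_j+1$;*

(iii) *the maximum in (5) is unchanged if $Y$ must avoid all earlier indices $l$ with $\beta_l=\pi_l$.*

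*Proof.* Statement (i) follows from Theorem 1 and Corollary 1.1.

For (ii), the infeasible set $X_j$ consists of $j$ and the $s-1-\pi_j$ lightest elements of $S$. Hence $z_{\{j\}}\le s-2-\pi_j$, and $\beta_j=s-1-z_{\{j\}}\ge\pi_j+1$. Equality follows from (i).

For (iii), apply Lemma 1 to each such $l$ in $Y+j_k$ in turn. This preserves feasibility and the value $\beta(Y)$. Q.E.D.

The last corollary is the uniqueness property of [2, Theorem 4 and Corollary 4.1].

**Corollary 1.3.** *The choice $\alpha=\pi$ makes (2) a facet of $P$ if and only if $J=\emptyset$. In that case it is the only facet of the form (2).*

*Proof.* If $J=\emptyset$, then $T$ is a point, and Theorem 1 gives both assertions.

If $j\in J$, lift $j$ first. The resulting $\beta\in P^*$ has $\beta\ge\pi$ on $N-S$ and $\beta_j=\pi_j+1$. A feasible set containing $j$ and tight for $\alpha=\pi$ would then violate $\beta x\le s-1$. So no tight set contains $j$, the tight sets do not span $R^n$, and $\alpha=\pi$ does not give a facet. Q.E.D.
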